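# Optimal Communication for Anchored Adaptation over Pipelines of Linear Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation compression makes pipeline-parallel training possible over slow links, but its errors compound from stage to stage. We ask whether any protocol can avoid this. We study ridge-regularized least-squares adaptation across $b$ pipeline boundaries. Each stage applies an example-dependent linear map of operator norm at most $1$ and squared Frobenius norm at most $r$ (at most $1$ at the two ends). Uncompressed anchor passes, stale by a total drift $\rho$, are free. For large $r$, $2\le b\le\log_2 r$ and $e^{-c\sqrt r}\le\varepsilon/\rho^2\le10^{-4}$, we prove that reaching excess loss $\varepsilon$ takes
$$\Theta\big(b\,r^{1-1/b}\rho^2/\varepsilon\big)$$
bits in the worst case. The lower bound holds for every interactive protocol, including those that use caches, error feedback or joint coding across examples. Random masking after a shared rotation attains it. For Gaussian stages of width $H$ and $K$ bits per boundary, we also find the sharp constant. As $b$, $K$ and $H/K$ grow, the best squared correlation with the true gradient is $\big((2\ln2+o(1))K/H\big)^b$.

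## 1 Introduction

Pipeline parallelism (PP) splits a model into stages that exchange activations and activation gradients. Over Internet links this traffic dominates the cost of training. Compressing it is difficult because each stage computes on a signal that earlier stages have already distorted (Rudakov et al., 2023; Ramasinghe et al., 2025).

Ramasinghe et al. (2026) report that adaptation of a pretrained model tolerates random masking of 95% of the activations, provided a slow *anchor circuit* supplies stale uncompressed passes. They attribute this to low-dimensional gradients and slow drift, and they argue that random masking is the right primitive. Their convergence bound takes the masking noise as a given parameter, so it leaves three questions open. Can another protocol do better than masking? Must compression get harder with depth? How much communication does an anchor save?

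We answer all three, up to absolute constants, for worst-case pipelines of linear stages and at most logarithmic depth. The main difficulty is interaction. A stage that has heard from its neighbors can spend its bits on the directions that matter to them, so tracking the error of one compressor does not give a lower bound. Our contributions are the following.

- We determine the total communication of anchored least-squares adaptation through example-dependent linear stages: it is $\Theta(b\,r^{1-1/b}\rho^2/\varepsilon)$ in the parameter range of Theorem 1. Rotated random masks are optimal.
- We show that estimating a single product $x^\top A_1\cdots A_{b-1}u$ of unit vectors and orthogonal matrices to constant accuracy costs $\Theta(bH^{1-1/b})$ bits, for large $H$ and $2\le b\le\log_2H$ (Corollary 1).
- We show that, for Gaussian linear stages, the correlation between the true gradient and any compressed estimate decays exponentially in depth. We identify the base exactly in the deep, low-rate limit (Theorem 2).

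## 2 Related Works

**Pipeline-parallel compression.** AQ-SGD (J. Wang et al., 2022) compresses changes in cached activations. Clapping (Kong et al., 2025) avoids a cache over the whole dataset, and its bounds contain terms exponential in the number of stages. Bakong et al. (2026) study how the variance of unbiased backward sketches propagates. These works analyze particular algorithms. Our upper bound combines known ingredients: shared masks, rotated quantization (Suresh et al., 2017), compression of differences, and control variates (Johnson and Zhang, 2013). Our main contribution is the matching lower bound.

**Communication complexity.** With one boundary, the constant $2\ln2$ appears in interactive correlation estimation (Hadar et al., 2019). With two, the single-product problem contains Vector-in-Subspace. For that problem Raz (1999) gave an $O(\sqrt H)$ protocol, Klartag and Regev (2011) proved an $\Omega(H^{1/3})$ bound, and C. Wang (2026) proved $\Omega(\sqrt H)$. The last result implies the lower bound of Corollary 1 for $b=2$. The exponent $1-1/b$ is familiar from the query complexity of $b$-fold Forrelation and its variants (Aaronson and Ambainis, 2015; Bansal and Sinha, 2021; Sherstov et al., 2021). Langberg et al. (2020) treat exact matrix chains over $\mathbb F_2$.

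**Proof techniques.** Lemma 2 is a multiparty analogue of the level-one bound of Girish et al. (2023). Like C. Wang's proof, it averages a vanishing even moment over all transcripts. Lemma 3 removes one dimension at a time, as Klartag and Regev do, and builds the planted distribution in small steps, as Raz and Tal (2019) do. The passage to many examples measures information under a null distribution, following Bar-Yossef et al. (2004).

## 3 Methodology

### 3.1 Anchored Adaptation

There are stages $0,\dots,b$, examples $t=1,\dots,n$, and public labels $y_t\in[-1,1]$. For each example, stage $\ell$ privately holds a matrix $B_{t,\ell}$:

- $B_{t,0}\in\mathbb R^{d\times H}$, with $\|B_{t,0}\|_F\le1$;
- $B_{t,\ell}\in\mathbb R^{H\times H}$ for $0<\ell<b$, with $\|B_{t,\ell}\|_{\rm op}\le1$ and $\|B_{t,\ell}\|_F^2\le r$;
- $B_{t,b}\in\mathbb R^H$, with $\|B_{t,b}\|\le1$.

Put $a_t=B_{t,0}B_{t,1}\cdots B_{t,b}$. Stage $0$ owns the trainable parameters $\theta\in\mathbb R^d$ and must minimize
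$$F(\theta)=\frac1{2n}\sum_{t=1}^n(\langle a_t,\theta\rangle-y_t)^2+\frac12\|\theta\|^2 .$$
A network linearized at a checkpoint has this form. The $B_{t,\ell}$ are its transposed Jacobians, and $r$ plays the role of their stable rank.

**Anchors.** Each stage also holds stale matrices $\bar B_{t,\ell}$ with the same norm bounds, and
$$\sum_{\ell=0}^b\|B_{t,\ell}-\bar B_{t,\ell}\|_{\rm op}\le\rho\le1 .$$
All stale backward signals $\bar g_{t,\ell}=\bar B_{t,\ell}\cdots\bar B_{t,b}$ are public and free. This is what a dense pass at $\theta=0$ with the stale matrices reveals. Training without anchors is the case $\rho=1$, with $\bar B_{t,b}=0$ and the other stale matrices equal to the current ones.

**Protocols.** The stages write bits on a shared blackboard, whose contents determine who speaks next. They may use public and private coins and arbitrary measurable computation. Stage $0$ outputs $\hat\theta$. The *cost* is the expected total number of bits, maximized over instances. This model includes all protocols on a physical pipeline. The procedure below uses only links between neighbors.

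### 3.2 Rotated Masking for PP Compression

To send $v\in\mathbb R^H$ at a public scale $s$, draw uniformly random orthonormal vectors $e_1,\dots,e_K$ from the public coins. This is a random rotation followed by a mask that keeps $K$ coordinates. If $K>H$, first pad with zeros to dimension $K$, and drop the padding on receipt.

The sender rounds each $\langle e_k,v\rangle$ without bias to an adjacent grid point $z_ks/\sqrt H$, where $z_k\in\mathbb Z$. It sends $z_k$ in unary, using $|z_k|+2$ bits. The receiver forms
$$\mathcal M_s(v)=\frac HK\sum_{k=1}^K\frac{z_ks}{\sqrt H}\,e_k .$$

### 3.3 Anchor Priors as Control Variates

A *masked pass* transmits only the change since the anchor. Omitting the index $t$, set $s_\ell^2=\rho^2(1+3r/K)^{b-\ell}$ and compute, with fresh masks,
$$v_b=B_b-\bar B_b,\qquad v_\ell=B_\ell\,\mathcal M_{s_{\ell+1}}(v_{\ell+1})+(B_\ell-\bar B_\ell)\bar g_{\ell+1}.\tag{1}$$
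The result $v_0$ estimates $a-\bar a$, where $\bar a=\bar g_0$.

### 3.4 End-to-End Training Procedure

Take $K=\lceil6r^{1-1/b}\rceil$. Stage $0$ knows the stale objective $\bar F$, in which $\bar a_t$ replaces $a_t$, and starts from its minimizer $\theta_0$. At step $k$ the stages draw a uniform example $t$ and run two independent masked passes on it, with results $v$ and $v'$. Stage $0$ sets
$$\xi_k=(\langle\bar a_t,\theta_k\rangle-y_t)\,v+\langle v,\theta_k\rangle(\bar a_t+v'),$$
$$\theta_{k+1}=\operatorname{Proj}_{\|\theta\|\le1}\Big(\theta_k-\frac{\nabla\bar F(\theta_k)+\xi_k}{k+2}\Big).$$

## 4 Communication Analysis

**Theorem 1 (Cost of anchored adaptation).** There are absolute constants $c,C,r_0>0$ with the following property. In the model of Section 3.1, let $H\ge r\ge r_0$ and $b\ge2$ be integers, let $0<\rho\le1$, and let $0<\varepsilon\le10^{-4}\rho^2$.

(i) If $b\le\log_2r$, the procedure of Section 3.4 achieves $\mathbb EF(\hat\theta)-\min F\le\varepsilon$ on every instance. It sends at most $Cr^{1-1/b}\rho^2/\varepsilon$ expected bits across each boundary.

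(ii) If $b\le r$ and $\varepsilon\ge\rho^2e^{-c\sqrt r}$, then every protocol with this guarantee on all instances with $n=d=\lfloor\rho^2/(10^4\varepsilon)\rfloor$ has cost at least
$$c\,b\,r^{1-1/b}\rho^2/\varepsilon .$$

**Reading the bound.** The optimal procedure makes about $\rho^2/\varepsilon$ passes, each with about $r^{1-1/b}$ bits per boundary. When $r=H$, a pass saves a factor of order $H^{1/b}$ over sending one bit per coordinate. At logarithmic depth the saving is only a constant.

Slow drift lowers the starting error to order $\rho^2$. Reducing that error to $10^{-4}\rho^2$ still costs order $b\,r^{1-1/b}$ bits, however small $\rho$ is. The hard instance at this accuracy has one trainable scalar. Slow drift and a low-dimensional gradient therefore do not by themselves guarantee a cost independent of width. A bound on $r$ does.

**Corollary 1 (One product).** Let $H$ be sufficiently large and $2\le b\le\log_2H$. Give the two end stages unit vectors $x,u$, and give the other stages orthogonal matrices $A_1,\dots,A_{b-1}$. Estimating $x^\top A_1\cdots A_{b-1}u$ to within $0.1$ with probability $0.9$ has cost $\Theta(bH^{1-1/b})$.

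The next result concerns typical instances: linear networks at Gaussian initialization.

**Theorem 2 (Sharp loss per boundary).** Let $X_0\in\mathbb R^{1\times H}$, $X_1,\dots,X_{b-1}\in\mathbb R^{H\times H}$ and $X_b\in\mathbb R^H$ have independent standard Gaussian entries. Stage $\ell$ holds $X_\ell$, and $W=X_0X_1\cdots X_b$. Let $R^2$ be the supremum of the squared correlation between $W$ and the output of stage $0$, over protocols that always send at most $bK$ bits. Then
$$R^2\le(b+1)^2\left(\frac{(\sqrt{2K\ln2}+3)^2}{H}\right)^{b}.$$
If $b$, $K$ and $H/K$ tend to infinity, then $R^{2/b}=(2\ln2+o(1))K/H$. A single backward sweep attains this value.

For comparison, independent masks that keep a fraction $q$ of the coordinates, at full precision, give squared correlation $q^b$. Theorem 2 shows that interaction cannot remove this exponential decay at low bit rates.

The lower bounds rest on one estimate. Bounding the posterior mean of each stage separately gives a product of $b+1$ information terms. A cancellation across transcripts removes one of them and leaves one term per boundary. A hybrid argument then turns this average-case estimate into a worst-case bound. The proofs are in Appendices A–C.

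## 5 Conclusion

For worst-case pipelines of linear stages, the compounding of compression error is a limit on all protocols. In the range of Theorem 1, rotated random masks meet this limit up to a constant. Depth and the Frobenius norms of the stages set the size of a useful pass, while drift since the anchor sets the number of passes.

## Limitations

The upper bound needs linear stages that know their own maps. For $\rho<1$ it also needs an anchor for every example. The lower bound extends to any larger model class that contains our instances, but it does not show that a particular checkpoint is hard. Its factor $1/\varepsilon$ uses maps that vary across examples, and we do not claim it for maps shared by all examples.

The constants in Theorem 1 are not optimized, and we report no experiments. Keeping 5% of the coordinates at 16 bits in both directions uses 1.6 bits per coordinate. Theorem 2 gives no restriction at that rate, so it does not contradict the measurements of Ramasinghe et al. (2026).

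## Appendix A: Proof of Theorem 1(i)

**Part 1: one boundary.** Let $v$ be independent of the mask, with $\mathbb E\|v\|^2\le s^2$. The error $\nu=\mathcal M_s(v)-v$ has mean zero given $v$.

Before rounding, symmetry shows that its conditional covariance has one eigenvalue along $v$ and one on $v^\perp$. The retained fraction of $\|v\|^2$ has law $\mathrm{Beta}(K/2,(H-K)/2)$. The first eigenvalue is therefore
$$\frac{2(H-K)}{K(H+2)}\|v\|^2\le\frac{2\|v\|^2}K .$$
The trace is $(H/K-1)\|v\|^2$, so the second eigenvalue is at most $\|v\|^2/K$.

Independent rounding adds covariance at most
$$\frac{H^2}{K^2}\cdot\frac{s^2}{4H}\sum_k\mathbb E\,e_ke_k^\top=\frac{s^2}{4K}I .$$
Hence $\mathbb E\nu\nu^\top\preceq(3s^2/K)I$. Also $\mathbb E|z_k|=\sqrt H\,\mathbb E|\langle e_k,v\rangle|/s\le1$, so the message has at most $3K$ expected bits.

**Part 2: one pass.** Without compression, (1) computes $\delta_\ell=B_\ell\cdots B_b-\bar g_\ell$, which has norm at most $\rho$. With compression,
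$$v_\ell=\delta_\ell+\sum_{j>\ell}B_\ell\cdots B_{j-1}\nu_j ,$$
where the errors $\nu_b,\nu_{b-1},\dots$ are martingale differences. We have $\|B_\ell\cdots B_{j-1}\|_F\le\|B_\ell\|_F$. Downward induction gives, for $\ell\ge1$,
$$\mathbb E\|v_\ell\|^2\le\rho^2+\frac{3r}K\sum_{j>\ell}s_j^2=s_\ell^2 .$$
Thus Part 1 applies at every boundary. Since $\|B_0\|_F\le1$ and $r^{-1/b}\le1/2$,
$$\mathbb E\|v_0-\delta_0\|^2\le\frac3K\sum_{j=1}^bs_j^2\le\frac{\rho^2}r\Big(1+\frac{3r}K\Big)^b\le\rho^2\Big(r^{-1/b}+\frac12\Big)^b\le\rho^2.\tag{2}$$
In particular, $\mathbb Ev_0=a-\bar a$ and $\mathbb E\|v_0\|^2\le2\rho^2$.

**Part 3: descent.** The minimizers of $F$ and $\bar F$ lie in the unit ball, and $I\preceq\nabla^2F\preceq2I$. Conditional on $\theta_k$, independence of the two passes gives
$$\mathbb E\xi_k=\nabla F(\theta_k)-\nabla\bar F(\theta_k),\qquad(\mathbb E\|\xi_k\|^2)^{1/2}\le3\sqrt2\rho+2\rho^2\le7\rho .$$
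So $\|\nabla F(\theta_0)\|\le7\rho$. Let $\theta^\star$ minimize $F$, and put $\Delta_k=\mathbb E\|\theta_k-\theta^\star\|^2$. Then $\Delta_0\le49\rho^2$ and
$$\Delta_{k+1}\le\Big(\frac{k+1}{k+2}\Big)^2\Delta_k+\frac{49\rho^2}{(k+2)^2}.$$
By induction, $\mathbb EF(\theta_k)-\min F\le\Delta_k\le49\rho^2/(k+1)$. It suffices to take $\lceil49\rho^2/\varepsilon\rceil$ steps, each with at most $6K$ expected bits per boundary. ∎

## Appendix B: Lower Bound for Interactive Protocols

### B.1 Setup

Information is measured in nats. Fix the public coins, and write $\Pi$ for the transcript. On inputs $X=(X_0,\dots,X_b)$, the probability of any partial transcript $\pi$ factors as $\prod_\ell p_\ell(\pi,X_\ell)$. Independent inputs therefore remain independent given $\pi$.

Call a protocol *$T$-bounded* if there is a distribution $Q$ on transcripts with
$$\Pr(\Pi=\pi\mid X)\le e^TQ(\pi)\qquad\text{for all }X,\pi .$$
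A protocol with at most $m$ bits is $(m\ln2)$-bounded. The property is preserved when the stages preprocess their own inputs.

### B.2 Supporting lemmas

**Lemma 1 (Second moments of a posterior).** Let a distribution on a Euclidean space have mean $m$, second-moment matrix $S$, and relative entropy $D<\infty$ with respect to the standard Gaussian. Then $S-I=U+V$, where $U,V$ are symmetric and
$$U\succeq mm^\top,\qquad\operatorname{tr}U\le2D,\qquad V\succeq-I,\qquad\|V\|_F^2\le4D .$$

*Proof.* Let $(\lambda_i,w_i)$ be the eigenpairs of the covariance, and put $\phi(\lambda)=\lambda-1-\ln\lambda$. Gaussians maximize entropy for a given covariance, so
$$2D\ge\|m\|^2+\sum_i\phi(\lambda_i).$$
Take $U=mm^\top+\sum_{\lambda_i>1}\phi(\lambda_i)w_iw_i^\top$. The eigenvalues of $V$ are then $\lambda_i-1$ when $\lambda_i\le1$, and $\ln\lambda_i$ otherwise. Each is at least $-1$, and its square is at most $2\phi(\lambda_i)$. ∎

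**Lemma 2 (One factor per boundary).** Let $X_0,\dots,X_b$ and $W$ be as in Theorem 2, in any dimension. Every $T$-bounded protocol satisfies
$$\mathbb E\big[\mathbb E[W\mid\Pi,X_0]^2\big]\le(b+1)^2\big(\sqrt{2T/b}+3\big)^{2b}.$$

*Proof.*

*Step 1: a multilinear form.* Write $[x]=\operatorname{vec}(x)\operatorname{vec}(x)^\top$. Let $\Phi$ be the multilinear form on symmetric matrices determined by
$$\Phi([x_0],\dots,[x_b])=(x_0x_1\cdots x_b)^2 .$$
It has three properties.

(a) It is nonnegative when all arguments are positive semidefinite.

(b) If $M_i=I$ and the other arguments are positive semidefinite, then $\Phi(M_0,\dots,M_b)\le\prod_{\ell\ne i}\operatorname{tr}M_\ell$.

(c) For all arguments, $|\Phi(M_0,\dots,M_b)|\le\prod_\ell\|M_\ell\|_F$.

Property (a) follows from the spectral theorem. For (b), it suffices to take $M_\ell=[x_\ell]$ for $\ell\ne i$. The value is then
$$\|x_0\cdots x_{i-1}\|^2\,\|x_{i+1}\cdots x_b\|^2\le\prod_{\ell\ne i}\|x_\ell\|_F^2 ,$$
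with an empty factor read as $1$. For (c), apply to each $M_\ell$ the rearrangement of entries that sends $[x]$ to the Kronecker product $x\otimes x$. This preserves Frobenius norms and turns $\Phi$ into an ordinary matrix product.

*Step 2: cancellation across transcripts.* Given $\Pi$, let $m_\ell$, $S_\ell$ and $D_\ell$ be the mean, second moment and relative entropy of the posterior of $X_\ell$. Write $S_\ell-I=U_\ell+V_\ell$ by Lemma 1. For $J\subseteq\{0,\dots,b\}$, let $\Phi_J$ be the value of $\Phi$ with $V_\ell$ in the positions of $J$ and $U_\ell$ elsewhere. The inputs are independent both before and after conditioning on $\Pi$, so
$$\mathbb E\sum_J\Phi_J=\mathbb E\,\Phi([X_0]-I,\dots,[X_b]-I)=0.\tag{3}$$
Given $\Pi$, the mean of $\mathbb E[W\mid\Pi,X_0]^2$ is $\Phi(S_0,[m_1],\dots,[m_b])$. By (a), this is at most
$$\Phi(S_0,U_1,\dots,U_b)=\Phi(I,U_1,\dots,U_b)+\Phi_\emptyset+\Phi_{\{0\}} .$$
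Taking expectations and subtracting (3) gives
$$\mathbb E\big[\mathbb E[W\mid\Pi,X_0]^2\big]\le\mathbb E\Big[\Phi(I,U_1,\dots,U_b)-\sum_{i\ge1}\Phi_{\{i\}}-\sum_{|J|\ge2}\Phi_J\Big].\tag{4}$$

*Step 3: the remaining terms.* Put
$$h_\ell=2D_\ell+2\sqrt{D_\ell},\qquad\Sigma=\sum_{i=0}^b\prod_{\ell\ne i}h_\ell .$$
Since $-V_i\preceq I$, properties (a) and (b) bound the first two terms in (4) together by $\Sigma$.

For the last term, note that $\|U_\ell\|_F+\|V_\ell\|_F\le h_\ell$ and $\|V_i\|_F\|V_j\|_F\le2D_i+2D_j\le h_i+h_j$. Every set in that sum contains a pair $i<j$, so (c) gives
$$\sum_{|J|\ge2}|\Phi_J|\le\sum_{i<j}(h_i+h_j)\prod_{\ell\ne i,j}h_\ell=b\,\Sigma .$$
Let $D=\sum_\ell D_\ell$. By the AM–GM inequality and concavity of the square root,
$$\Sigma\le(b+1)\big(2D/b+2\sqrt{D/b}\big)^b\le(b+1)\big(\sqrt{2D/b}+1\big)^{2b}.$$

*Step 4: moments of $D$.* Let $P$ be the law of $\Pi$. The quantity $D$ is the relative entropy of the joint posterior, so $D\le T+\ln(Q(\Pi)/P(\Pi))$. By Markov's inequality, the logarithm exceeds $s$ with probability at most $e^{-s}$. Hence $\|D\|_{L^b}\le T+b$, and
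$$\big\|\sqrt{2D/b}+1\big\|_{L^{2b}}\le\sqrt{2T/b+2}+1\le\sqrt{2T/b}+3 .$$
Substituting into (4) proves the lemma. ∎

**The hard distributions.** Let $A_1,\dots,A_{b-1}$ be independent Haar matrices in $O(r)$, with product $A=A_1\cdots A_{b-1}$. Let $e_1,\dots,e_r$ be an independent Haar orthonormal basis, hidden from all stages. Set
$$x=\sum_i\alpha_iAe_i,\qquad u=\sum_i\beta_ie_i ,$$
where the pairs $(\alpha_i,\beta_i)$ are independent of each other and of the matrices and basis. Under $\mu_k$, each pair is standard Gaussian, except that the first $k$ pairs are conditioned to have equal signs. Stage $0$ receives $x$, stage $\ell$ receives $A_\ell$, and stage $b$ receives $u$.

Under $\mu_0$ these inputs are independent. Write $\mu_\star=\mu_{\lfloor r/2\rfloor}$ and
$$Z=\frac{x^\top Au}{\|x\|\|u\|}=\frac{\langle\alpha,\beta\rangle}{\|\alpha\|\|\beta\|}.$$
The law of $Z$ does not depend on $b$. As $r\to\infty$, it tends in probability to $0$ under $\mu_0$ and to $1/\pi$ under $\mu_\star$. So, for large $r$,
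$$\mu_0(|Z|\le0.02)\ge0.99,\qquad\mu_\star(Z\ge0.3)\ge0.99.\tag{5}$$
The *advantage* of a protocol is the total variation distance between its transcript laws under $\mu_0$ and $\mu_\star$.

**Lemma 3 (Planting one direction at a time).** A $T$-bounded protocol has advantage at most
$$\tau(T)=\left(\frac{24(\sqrt{2T/b}+3)^2}{r^{1-1/b}}\right)^{b/2}+\frac2{\sqrt r}.$$

*Proof.* We compare $\mu_k$ with $\mu_{k+1}$ for $k<\lfloor r/2\rfloor$. Put $N=r-k\ge r/2$. Let $x^\perp$ and $u^\perp$ be the parts of $x$ and $u$ with indices $i>k$.

*Step 1: conditioning restores independence.* Let $\mathcal G$ record the norms of $x^\perp$ and $u^\perp$. For each $i\le k$, let it also record $(\alpha_i,\beta_i)$ and the whole path
$$e_i,\quad A_{b-1}e_i,\quad\dots,\quad A_1\cdots A_{b-1}e_i .$$
At each boundary these paths span a $k$-dimensional subspace. Under $\mu_k$ and given $\mathcal G$, each $A_\ell$ restricts to a Haar isometry between consecutive orthogonal complements. The directions of $x^\perp$ and $u^\perp$, and the vector $e_{k+1}$, are uniform on the unit spheres of their complements. All these objects are conditionally independent.

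Given $\mathcal G$, each stage's input is a function of its own residual direction or isometry. We thus obtain a $T$-bounded protocol on independent Haar inputs in dimension $N$. The product of these inputs is
$$Z_k=\frac{\langle x^\perp,Au^\perp\rangle}{\|x^\perp\|\|u^\perp\|}.$$

*Step 2: the density of one step.* On the space that includes the hidden variables, the density of $\mu_{k+1}$ with respect to $\mu_k$ is
$$1+\operatorname{sgn}\langle A^\top x^\perp,e_{k+1}\rangle\,\operatorname{sgn}\langle u^\perp,e_{k+1}\rangle .$$
A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Averaging over $e_{k+1}$ therefore gives $1+\frac2\pi\arcsin Z_k$. Since $|\arcsin z-z|\le|z|^3$, the two transcript laws are at distance at most
$$\frac1\pi\Big(\mathbb E\big|\mathbb E[Z_k\mid\Pi,\mathcal G]\big|+\mathbb E|Z_k|^3\Big),\tag{6}$$
with expectations under $\mu_k$. The variable $Z_k$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^N$. Hence $\mathbb EZ_k^4\le3/N^2$ and $\mathbb E|Z_k|^3\le3N^{-3/2}$.

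*Step 3: passing to Gaussian inputs.* Fix $\mathcal G$ and bases of the complements. Realize the residual inputs as the directions and polar factors of independent Gaussian inputs $X_0,\dots,X_b$ in dimension $N$. The radial parts are independent of these factors and of $\Pi$.

For a Gaussian matrix $X$, the radial part $Y=(X^\top X)^{1/2}$ has mean $\kappa I$ by rotation invariance. It satisfies $\mathbb E\operatorname{tr}Y^2=N^2$ and $\mathbb E\operatorname{tr}Y^4=N^2(2N+1)$. Hölder's inequality gives $\kappa\ge N/\sqrt{2N+1}\ge\sqrt{N/3}$. Likewise, the mean length of a Gaussian vector is at least $N/\sqrt{N+2}\ge\sqrt{N/3}$.

It follows that $\mathbb E[W\mid\Pi,\mathcal G]$ equals $\mathbb E[Z_k\mid\Pi,\mathcal G]$ times a constant that is at least $(N/3)^{(b+1)/2}$. Lemma 2 and Jensen's inequality give
$$\mathbb E\big|\mathbb E[Z_k\mid\Pi,\mathcal G]\big|\le(b+1)(6/r)^{(b+1)/2}\big(\sqrt{2T/b}+3\big)^b .$$
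Sum (6) over at most $r/2$ steps, and use $b+1\le2^b$. ∎

A protocol for many examples may be very long while revealing little about any one of them. The next lemma handles this case.

**Lemma 4 (From information to advantage).** Suppose that, under $\mu_0$, a protocol has mutual information $I(X;\Pi)=\mathcal I$ and expected length $L<\infty$. For every $\Lambda>0$ and integer $M\ge1$, its advantage is at most
$$\frac{2\mathcal I+2b+2}{\Lambda}+\frac LM+\tau\big(3\Lambda+(2b+2)\ln(M+1)\big).$$

*Proof.* Let $P(w)$ be the probability under $\mu_0$ of reaching the partial transcript $w$. Let $f_\ell^w$ be the posterior density of $X_\ell$ with respect to its prior. Then
$$\Pr(\text{reach }w\mid X)=P(w)\prod_\ell f_\ell^w(X_\ell),$$
and $f_\ell^w$ changes only when stage $\ell$ speaks. If a bit leads to $P(w)=0$, set the speaker's density to infinity.

*Step 1: peak information.* Let $G_\ell\ge0$ be the maximum of $\ln f_\ell^w(X_\ell)$ over the prefixes $w$ of $\Pi$. If $X_\ell$ and $\Pi$ are drawn independently from their marginals, $f_\ell^w(X_\ell)$ is a nonnegative martingale starting at $1$. Under that law, the maximal inequality gives $\Pr(G_\ell>s)\le e^{-s}$, so $\mathbb Ee^{G_\ell/2}\le2$.

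The Donsker–Varadhan inequality now gives $\mathbb E_{\mu_0}G_\ell\le2I(X_\ell;\Pi)+2\ln2$. Since the inputs are independent,
$$\mathbb E_{\mu_0}\sum_\ell G_\ell\le2\mathcal I+2b+2.\tag{7}$$

*Step 2: a truncated protocol.* Define the *level* of stage $\ell$ as $b/\Lambda$ times its running maximum of $\ln f_\ell^w(X_\ell)$, rounded up. With each bit, the speaker also announces its new level. If the levels would then sum to more than $2b+1$, it announces only "abort". The protocol also aborts if it has not finished after $M$ original bits.

An abort implies that $\sum_\ell G_\ell>\Lambda$ or that the original length exceeds $M$. By (7), its probability under $\mu_0$ is at most
$$\eta=\frac{2\mathcal I+2b+2}\Lambda+\frac LM .$$

*Step 3: boundedness.* An outcome of the new protocol is determined by a last node $w$, of depth at most $M$, and a history of levels. The levels sum to at most $2b+1\le3b$. On any input, the outcome therefore has probability at most $e^{3\Lambda}P(w)$.

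Each node admits at most $(M+1)^{2b+1}$ histories, and $\sum_wP(w)\le M+1$. So the new protocol is $T$-bounded with $T=3\Lambda+(2b+2)\ln(M+1)$.

By Lemma 3, its two transcript laws have common mass at least $1-\tau(T)$. At most $\eta$ of this mass lies on aborts, and every other outcome determines the original transcript. The original advantage is thus at most $\eta+\tau(T)$. ∎

### B.3 Proof of Theorem 1(ii)

Let the protocol have cost $\mathcal C<\infty$. The proof has three parts.

**Part 1: training identifies the planted examples.** Draw independent uniform labels $\sigma_t\in\{0,\star\}$, hidden from the stages. Draw $X_t=(x_t,A_{t,1},\dots,A_{t,b-1},u_t)$ from $\mu_{\sigma_t}$, independently across $t$. Pad with zeros from dimension $r$ to dimension $H$. With $\mathbf e_t$ the $t$-th coordinate vector of $\mathbb R^n$, set
$$y_t=1,\qquad B_{t,0}=\mathbf e_t\frac{x_t^\top}{\|x_t\|},\qquad B_{t,\ell}=A_{t,\ell},\qquad B_{t,b}=\rho\frac{u_t}{\|u_t\|}.$$
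Let $\bar B_{t,b}=0$, and let the other stale matrices equal the current ones. This instance is admissible, and all its anchor signals vanish.

Let $Z^{(t)}$ be the value of $Z$ for example $t$. Then $a_t=\rho Z^{(t)}\mathbf e_t$, and the minimizer satisfies
$$\frac{n\theta_t^\star}\rho=\frac{Z^{(t)}}{1+(\rho Z^{(t)})^2/n}.$$
On the events in (5), this is at most $0.02$ when $\sigma_t=0$, and at least $0.15$ when $\sigma_t=\star$.

Let stage $0$ guess $\sigma_t=\star$ when $n\hat\theta_t/\rho>0.08$. Strong convexity gives $\mathbb E\|\hat\theta-\theta^\star\|^2\le2\varepsilon$. By Markov's inequality, the error probability averaged over $t$ is at most
$$0.01+\frac{2n\varepsilon}{(0.06\rho)^2}<0.2 .$$
Append the $n$ guesses to the transcript. Its expected length is now at most $\mathcal C+n$.

**Part 2: little is revealed about a typical example.** Fix $t$. Condition on the public coins, on $\sigma_s$ for all $s\ne t$, and on $X_s$ for those $s\ne t$ with $\sigma_s=\star$. Each remaining example $s\ne t$ has the product law $\mu_0$, so the stages can sample it privately. This gives a protocol whose only input is $X_t$. By Part 1, its advantage, averaged over $t$ and the conditioning, is at least $0.6$.

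Let $\bar{\mathcal I}$ and $\bar L$ be the corresponding averages of its information and expected length under $\mu_0$. Since $\Pr(\sigma_t=0)=1/2$, we have $\bar L\le2(\mathcal C+n)$.

Let $\mathcal R$ consist of the public coins, all the $\sigma_s$, and all $X_s$ with $\sigma_s=\star$. Given $\mathcal R$, the examples with $\sigma_s=0$ are independent. Their mutual informations with $\Pi$ therefore sum to at most the conditional entropy of $\Pi$. Transcripts form a prefix-free code, so averaging over $\mathcal R$ gives
$$\frac n2\,\bar{\mathcal I}\le(\mathcal C+n)\ln2 .$$

**Part 3: choice of parameters.** Put
$$\gamma=10^{-4},\qquad\Lambda=\gamma b\,r^{1-1/b},\qquad M=\lfloor e^{\gamma\sqrt r}\rfloor-1 .$$
Take $c\le\gamma/2$, so that $n\le e^{\gamma\sqrt r/2}$. Suppose that $\mathcal C\le n\Lambda/20$. Then $\bar{\mathcal I}\le\Lambda/10+2$ and $\bar L\le n(\Lambda/10+2)$.

The bound of Lemma 4 is affine in $\mathcal I$ and $L$, so we may average it. Because $2\le b\le r$, we have $r^{1-1/b}\ge\sqrt r$ and $\Lambda\le r^2$. As $r\to\infty$, uniformly in the other parameters,
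$$\frac{2\bar{\mathcal I}+2b+2}\Lambda\le0.2+o(1),\qquad\frac{\bar L}M=o(1).$$
The argument of $\tau$ is at most $6\Lambda$, and
$$\tau(6\Lambda)\le\Big(576\gamma+\frac{432}{\sqrt r}\Big)^{b/2}+\frac2{\sqrt r}\le0.06+o(1).$$
For large $r_0$, the average advantage is below $0.6$, contradicting Part 2. Hence $\mathcal C>n\Lambda/20$. Since $n\ge\rho^2/(2\cdot10^4\varepsilon)$, the theorem follows after decreasing $c$. ∎

## Appendix C: Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** For the upper bound, use (1) without anchors, with $r=H$ and $\rho=1$. By (2) and Chebyshev's inequality, the average of $1000$ passes suffices.

For the lower bound, threshold the estimate at $0.16$. By (5), this distinguishes $\mu_0$ from $\mu_\star$ with error at most $0.11$. Parts 2 and 3 of Appendix B.3 then apply with $n=1$. ∎

**Proof of Theorem 2.** We have $\mathbb EW=0$ and $\mathbb EW^2=H^b$. Among all outputs of stage $0$, the conditional mean of $W$ given $\Pi$, $X_0$ and the public coins has the largest squared correlation with $W$. Lemma 2 with $T=bK\ln2$ gives the stated inequality.

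For the matching protocol, repeat the codebook selection of Raz (1999) at each boundary. Each boundary has its own public codebook of $2^K$ independent uniform unit vectors. Stage $b$ names the codeword $c_b$ with the largest inner product with $X_b$. For $\ell=b-1,\dots,1$, stage $\ell$ names the codeword $c_\ell$ with the largest inner product with $X_\ell c_{\ell+1}$. Stage $0$ outputs $\widehat W=X_0c_1$.

Let $\omega$ be the expected largest inner product between a standard Gaussian vector and such a codebook. Conditional only on the selected vectors $c_1,\dots,c_b$, the inputs are independent. Rotation invariance gives the conditional means $\omega c_b$ for $X_b$ and $\omega c_\ell c_{\ell+1}^\top$ for $X_\ell$ with $0<\ell<b$. Thus $\mathbb EW\widehat W=\omega^b$ and $\mathbb E\widehat W^2=1$. The squared correlation is $(\omega^2/H)^b$.

To estimate $\omega$, write the codewords as normalized Gaussian vectors. When $K=o(H)$, all their lengths before normalization are $(1+o(1))\sqrt H$ with probability tending to one. The same holds for the length of the Gaussian vector being encoded. The maximum of $2^K$ independent standard Gaussians is $(1+o(1))\sqrt{2K\ln2}$ in probability, so the largest inner product has the same asymptotic value. Its negative part is dominated by that of one standard Gaussian. Hence $\omega^2\ge(2\ln2-o(1))K$.

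Finally, $(b+1)^{2/b}\to1$ and $K\to\infty$, so the upper and lower bounds on $R^{2/b}$ agree to a factor $1+o(1)$. ∎
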